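\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\newcommand{\pqe}{\mathrm{PQE}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tup}[1]{\mathbf{#1}}
\newcommand{\comptree}{\textsc{CompTree}}
\newcommand{\is}{\mathrm{is}}

\begin{document}

\title{Read-Once or \#P-Hard: Conjunctive Queries without Self-Joins on Probabilistic Databases with Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Query answering on tuple-independent probabilistic databases is easy when the event expression of the answer is \emph{read-once}. We prove a converse. Let $Q$ be a boolean conjunctive query without self-joins, possibly using deterministic tables, and let $\C$ be a class of databases closed under direct squares. Every class defined by tuple-generating and equality-generating dependencies on the stored tables is of this kind. Then either $Q$ yields a read-once expression on \emph{every} database of $\C$, or computing its probability on $\C$ is \#P-hard. This dichotomy ranges over both the query and the type of data, and it extends those known for functional dependencies.

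We then show that there is no such dichotomy for unions. If FP $\neq$ \#P, some union of conjunctive queries, with constants, is neither in polynomial time nor \#P-hard on databases whose stored tables satisfy \emph{primary keys}, and tractability under primary keys is undecidable. Thus the Dalvi--Suciu dichotomy does not extend to keys. The same conclusions hold for a fixed query without self-joins under keys and one disjunctive check constraint. Under the Exponential Time Hypothesis, the dichotomy for dependencies also fails for a single conjunctive query with self-joins.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a tuple-independent probabilistic database each stored tuple is present with its own probability, independently of the others. A boolean query $Q$ and a database $I$ determine an \emph{event expression} $Q(I)$, a boolean formula over the tuples, and answering the query means computing the probability of that formula. Dalvi and Suciu showed that this problem is either in polynomial time or \#P-hard for each conjunctive query without self-joins~\cite{DS04}, and later for each conjunctive query~\cite{DS07} and each union of conjunctive queries~\cite{DS12}.

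These theorems let the input range over all databases. A hard query may still be easy on the databases that an application can produce. Roy, Perduca and Tannen~\cite{RPT} and Sen, Deshpande and Getoor~\cite{SDG} exploit one reason for this: $Q(I)$ may be \emph{read-once}, that is, equivalent to a formula that repeats no variable. The probability is then computed bottom-up.

\begin{example}\label{ex:intro}
Consider $Q() :- R(x),D(x,y),T(y)$, where the table $D$ is deterministic. Write $r_a$ and $t_b$ for the tuples $R(a)$ and $T(b)$, and use $+$ and $\cdot$ for $\vee$ and $\wedge$. On unrestricted databases $Q$ is \#P-hard. If $D$ is required to be symmetric and transitive, as when it records which names denote the same object, then
\[
Q(I)=\sum_{E}\Big(\sum_{a\in E}r_a\Big)\Big(\sum_{b\in E}t_b\Big),
\]
where $E$ ranges over the classes of $D$. This is read-once, although no functional dependency is imposed. If $D$ is only required to be transitive, it may be $\{(1,3),(1,4),(2,3)\}$, and we can obtain
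\begin{equation}\label{eq:p4}
r_1t_3+r_1t_4+r_2t_3 ,
\end{equation}
which is not read-once.
\end{example}

In general, failing to be read-once says little about complexity. As pointed out in~\cite{RPT}, the expressions $x_1x_2+x_2x_3+\cdots+x_nx_{n+1}$ arise from a query without self-joins, are not read-once for $n\ge3$, and have easily computed probabilities. The authors of~\cite{RPT} therefore stress that their results are not a dichotomy. They close with the hope that their analysis may lead to one that depends on both the query and the kind of database. We take up this question.

\medskip
\noindent\textbf{Problem~} For which queries $Q$ and classes $\C$ of databases can the probability of $Q$ be computed in polynomial time on $\C$? When does the read-once property account for all tractable cases?
\medskip

The standard way to specify a class of databases is by dependencies. For queries without self-joins, the answer is known for functional dependencies together with deterministic tables~\cite{DS04,OHK,GS}. These results test a syntactic condition on a rewritten query. They do not cover Example~\ref{ex:intro}, or equality-generating dependencies that span several tables.

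Our first contribution solves the problem, for conjunctive queries without self-joins, under \emph{every} set of tuple-generating and equality-generating dependencies. All we use is that the class contains $I\times I$ whenever it contains $I$. On such a class, a single database whose event expression is not read-once makes the query \#P-hard (Theorem~\ref{thm:main}). Thus expression~(\ref{eq:p4}) is already a proof that the query of Example~\ref{ex:intro} is hard for transitive $D$. If FP $\ne$ \#P, then on these classes read-once evaluation succeeds whenever any polynomial-time algorithm does. For classes defined by dependencies we show more. In the tractable case, the row and table decompositions of~\cite{RPT} can be scheduled once for the whole class. The criterion is a finite list of implication questions, and it is decidable for weakly acyclic dependencies.

Our second contribution concerns the next class of queries proposed in~\cite{RPT}, unions of conjunctive queries without self-joins. Unions have a dichotomy, and so do single queries under keys, so one might expect a dichotomy for unions under keys. We show that there is none, unless FP $=$ \#P (Theorem~\ref{thm:keys}). The schema is fixed, each table has one key, no table is deterministic, and the queries use constants. Under the same assumption, tractability is undecidable. The construction can also be read as one fixed query without self-joins, under keys and a check constraint that contains disjunctions.

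Finally, under the Exponential Time Hypothesis, a four-subgoal query with self-joins has intermediate complexity under a finite set of dependencies (Theorem~\ref{thm:selfjoin}). So, under the stated assumptions, the dichotomy is lost if we allow unions in the query, disjunctions in the constraints, or self-joins.

\smallskip
\noindent\textbf{Roadmap.~} Section~\ref{sec:prelims} fixes notation and gives two tools for reductions. Section~\ref{sec:dichotomy} proves the dichotomy. Section~\ref{sec:keys} treats unions and check constraints, and Section~\ref{sec:selfjoin} treats self-joins. Sections~\ref{sec:related} and~\ref{sec:conclusions} discuss related work and open questions. The appendices contain the remaining proofs.

\section{Preliminaries}\label{sec:prelims}

We fix a schema in which every table is declared \emph{probabilistic} or \emph{deterministic}. A \textbf{database} $I$ is a finite instance of the schema. A probability assignment gives each tuple of a probabilistic table a rational probability in $(0,1]$. Tuples of deterministic tables are always present. For a boolean query $Q$, the \textbf{event expression} $Q(I)$ is the boolean function of the probabilistic tuples that tells whether $Q$ holds when exactly the chosen ones are present. Queries may contain constants and repeated variables.

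A monotone function is \textbf{read-once} if it is constant or has an expression over $+$ and $\cdot$ in which no variable is repeated. A \emph{restriction} of a function is obtained by setting some variables to $0$ or $1$. Restrictions of read-once functions are read-once.

For a class $\C$ of databases, $\pqe(Q,\C)$ is the problem of computing the probability $P(Q(I))$, given $I\in\C$ and a probability assignment. Both $Q$ and $\C$ are fixed. The class constrains the stored database $I$; we do not condition the possible worlds on any constraint. Hardness refers to polynomial-time Turing reductions, and ``FP $\neq$ \#P'' means that some \#P function is not computable in polynomial time. Logarithms are to base two.

A conjunctive query is \textbf{without self-joins} if its probabilistic subgoals $R_1(\tup{x}_1),\ldots,R_k(\tup{x}_k)$ use distinct tables. It may have any number of deterministic subgoals, and these may repeat tables. We assume $k\geq1$, since otherwise $Q(I)$ is constant. Each valuation that maps all subgoals into $I$ selects a tuple $h_l$ of $R_l$ for every $l\in[k]=\{1,\ldots,k\}$. The \textbf{witness relation} $H(I)$ is the set of the resulting sequences $h=(h_1,\ldots,h_k)$. Thus
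\begin{equation}\label{eq:dnf}
Q(I)=\sum_{h\in H(I)}h_1\cdots h_k ,
\end{equation}
and no tuple occurs in two different coordinates.

The \textbf{direct product} $I\times J$ has a tuple $R((a_1,b_1),\ldots,(a_r,b_r))$ for every pair of tuples $R(a_1,\ldots,a_r)\in I$ and $R(b_1,\ldots,b_r)\in J$. For each constant $c$ of the query or the constraints, the value $(c,c)$ is identified with $c$. Classes are always closed under renamings of values that fix these constants. A class is \emph{closed under products} if it contains $I\times J$ whenever it contains $I$ and $J$. It is \emph{closed under squares} if this holds for $I=J$. A valuation into $I\times J$ is a pair of valuations into $I$ and $J$, so
\begin{equation}\label{eq:product}
H(I\times J)=\{h\otimes h' : h\in H(I),\ h'\in H(J)\},\qquad\text{where }(h\otimes h')_l=(h_l,h'_l).
\end{equation}

A \textbf{dependency} is a sentence $\forall\tup{x}\,(\varphi(\tup{x})\rightarrow\exists\tup{y}\,\psi(\tup{x},\tup{y}))$, where $\varphi$ and $\psi$ are conjunctions of relational atoms and equalities. As usual, each variable of $\tup{x}$ occurs in a relational atom of $\varphi$, and each variable of $\tup{y}$ in one of $\psi$. This covers all tuple-generating and equality-generating dependencies, including functional, inclusion, multivalued and join dependencies. The databases that satisfy a set $\Sigma$ of dependencies form a class closed under products (see~\cite{Fagin}): a match of $\varphi$ in $I\times J$ projects to matches in $I$ and $J$, and their extensions can be paired. We write $\pqe(Q,\Sigma)$ for the problem on this class.

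Our \textbf{reductions} start from \#IS, the problem of computing the number $\is(G)$ of independent sets of a 3-regular planar bipartite graph $G$. Xia, Zhang and Zhao proved it \#P-complete, stated for the complementary vertex covers~\cite{XZZ}. For any graph $G$ let $f_G=\sum_{uv\in E(G)}x_ux_v$. For a boolean function $f$ on variables $V$ and weights $\lambda\in\mathbb{Q}^V$, let
\[
Z(f,\lambda)=\sum_{X\subseteq V:\ f(X)=0}\ \prod_{t\in X}\lambda_t .
\]
Then $Z(f_G,\tup{1})=\is(G)$. The next two lemmas use standard techniques and are proved in Appendix~\ref{app:prelims}.

\begin{lemma}\label{lem:weights}
Let $Q$ be any boolean query. Given $I$, a partial assignment defining a restriction $f$ of $Q(I)$, and arbitrary rational weights $\lambda$, we can compute $Z(f,\lambda)$ in polynomial time with an oracle for $P(Q(I))$. All oracle calls use the same database $I$.
\end{lemma}

\begin{lemma}\label{lem:subdivide}
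Let $G'$ be obtained from a graph $G$ by replacing every edge with a path that has at least three inner vertices. In polynomial time we can compute rational weights $\lambda$ and a rational $c\neq0$ with $Z(f_{G'},\lambda)=c\cdot\is(G)$.
\end{lemma}

\section{The Dichotomy for Queries without Self-Joins}\label{sec:dichotomy}

Throughout this section $Q$ is a boolean conjunctive query without self-joins. We prove the following theorem.

\begin{theorem}\label{thm:main}
Let $Q$ be a boolean conjunctive query without self-joins, and let $\C$ be a class of databases closed under squares.
\begin{enumerate}
\item If $Q(I)$ is read-once for every $I\in\C$, then $\pqe(Q,\C)$ is in FP.
\item Otherwise $\pqe(Q,\C)$ is \#P-hard.
\end{enumerate}
\end{theorem}

We isolate an obstruction made of three witnesses, which we call a zigzag. A database can fail to be read-once without having a zigzag, but we show that one of its powers must then have one. Further powers turn that zigzag into arbitrary instances of \#IS.

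\subsection{Zigzag-Based Characterization of Read-Once Classes}

Let $H$ be a finite relation whose coordinates form a set $L\subseteq[k]$, and let $i<j$ belong to $L$.

\begin{definition}
An \textbf{$(i,j)$-triple} of $H$ is a triple $(h^0,h^1,h^2)$ of members of $H$, not necessarily distinct, such that
\[
h^0_i=h^1_i\qquad\text{and}\qquad h^0_j=h^2_j .
\]
An \textbf{$(i,j)$-selector} is a map $\sigma:L\to\{0,1,2\}$ with $\sigma(i)=2$ and $\sigma(j)=1$. The \textbf{$\sigma$-mix} of the triple is $(h^{\sigma(l)}_l)_{l\in L}$. The relation $H$ \textbf{obeys} the $(i,j)$-selector $\sigma$ if it contains the $\sigma$-mix of each of its $(i,j)$-triples. A \textbf{zigzag} is an $(i,j)$-triple whose $\sigma$-mix lies outside $H$ for every $(i,j)$-selector $\sigma$.
\end{definition}

Consider a zigzag and put $U_l=\{h^0_l,h^1_l,h^2_l\}$. No $g\in H\cap\prod_lU_l$ has both $g_i=h^2_i$ and $g_j=h^1_j$, because such a $g$ would be a mix. Taking $g=h^1$ shows $h^2_i\neq h^0_i$, and taking $g=h^2$ shows $h^1_j\ne h^0_j$. So $U_i$ and $U_j$ have two elements each. Label $h^0_i$ and $h^0_j$ by $0$, and label $h^2_i$ and $h^1_j$ by $1$. Then
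\begin{equation}\label{eq:nand}
\pi_{ij}\Big(H\cap\prod_{l}U_l\Big)=\{(0,0),(0,1),(1,0)\}.
\end{equation}

Next we describe a schedule for the two operations of~\cite{RPT}. Call two members of $H$ adjacent if they agree in some coordinate. The \emph{components} of $H$ are the connected components of this graph. Row decomposition splits $H$ into components, and table decomposition writes a component as a Cartesian product.

\begin{definition}
A \textbf{decomposition tree} on $L$ is a binary tree whose leaves are the elements of $L$. Every unary relation \textbf{follows} the one-leaf tree. Let the two subtrees at the root of $\tau$ be $\tau_1,\tau_2$, with leaf sets $L_1,L_2$. Then $H$ follows $\tau$ if every component $B$ of $H$ satisfies
\[
B=\pi_{L_1}(B)\times\pi_{L_2}(B),
\]
and these two projections follow $\tau_1$ and $\tau_2$ respectively.
\end{definition}

\begin{theorem}\label{thm:structure}
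For a boolean conjunctive query $Q$ without self-joins and a class $\C$ closed under products, the following are equivalent.
\begin{enumerate}
\item[(a)] $Q(I)$ is read-once for every $I\in\C$.
\item[(b)] No relation $H(I)$ with $I\in\C$ has a zigzag.
\item[(c)] For all $i<j$ there is an $(i,j)$-selector $\sigma_{ij}$ that every $H(I)$ with $I\in\C$ obeys.
\item[(d)] There is a decomposition tree that every $H(I)$ with $I\in\C$ follows.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Given a zigzag, keep the variables in $U_i\cup U_j$, set those in the other sets $U_l$ to $1$, and set all remaining variables to $0$. By~(\ref{eq:nand}) the resulting restriction of $Q(I)$ has the form~(\ref{eq:p4}), so it is not read-once.

(b)$\Rightarrow$(c). Fix $i<j$ and suppose that no selector works. For each of the $3^{k-2}$ selectors $\sigma$, choose $I_\sigma\in\C$ and an $(i,j)$-triple of $H(I_\sigma)$ whose $\sigma$-mix is not in $H(I_\sigma)$. The product $I=\prod_\sigma I_\sigma$ belongs to $\C$. By~(\ref{eq:product}), the chosen triples combine into an $(i,j)$-triple of $H(I)$. For every $\sigma$, its $\sigma$-mix projects in the factor $I_\sigma$ to a sequence outside $H(I_\sigma)$, and so is outside $H(I)$. Hence the triple is a zigzag.

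(c)$\Rightarrow$(d) is Lemma~\ref{lem:tree} below.

(d)$\Rightarrow$(a). We use induction on the tree. At a leaf, (\ref{eq:dnf}) is a sum of distinct variables. At an inner node it is the sum of the expressions of the components, and these share no variables. The expression of a component is the product of the expressions of its two projections, which also share no variables.
\end{proof}

\subsection{Computing the Decomposition Tree}

Algorithm~\ref{alg:tree} builds the tree from the selectors alone, without looking at a database.

\begin{algorithm}[ht]
\caption{\em \comptree$(L,(\sigma_{ij}))$}\label{alg:tree}
{\bf Input: A nonempty set $L$ and an $(i,j)$-selector $\sigma_{ij}$ for all $i<j$ in $L$}\\
{\bf Output: A decomposition tree on $L$}
\begin{algorithmic}[1]
\IF{$|L|=1$}
\RETURN the one-leaf tree.
\ENDIF
\STATE Form a digraph on the two-element subsets of $L$. For all $i<j$ and $l\notin\{i,j\}$, add the arc $\{i,j\}\to\{i,l\}$ if $\sigma_{ij}(l)\neq2$, and the arc $\{i,j\}\to\{j,l\}$ otherwise.
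\STATE Choose $\{i,j\}$, with $i<j$, in a strongly connected component that no arc leaves.
\STATE Let $L_1=\sigma_{ij}^{-1}(1)$ and $L_2=L\setminus L_1$. Note that $j\in L_1$ and $i\in L_2$.
\STATE For $r=1,2$, compute $\tau_r$ recursively from $L_r$ and the restrictions to $L_r$ of the selectors of pairs within $L_r$.
\RETURN the tree with subtrees $\tau_1$ and $\tau_2$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:tree}
A relation $H$ that obeys all the selectors $\sigma_{ij}$ follows the tree returned by \comptree.
\end{lemma}

\begin{proof}
We use induction on $|L|$, and may assume $|L|\ge2$. Let $\theta_l$ be the equivalence relation on $H$ of agreeing in coordinate $l$. Let $\theta_{ij}=\theta_{ji}$ be the equivalence relation generated by $\theta_i$ and $\theta_j$.

\emph{(1) The relations $\theta_i$ and $\theta_j$ commute.} Suppose that $i<j$ and $h^1\mathrel{\theta_i}h^0\mathrel{\theta_j}h^2$. The $\sigma_{ij}$-mix $g$ of $(h^0,h^1,h^2)$ is in $H$ and satisfies $h^1\mathrel{\theta_j}g\mathrel{\theta_i}h^2$. So $\theta_i\circ\theta_j\subseteq\theta_j\circ\theta_i$, and taking converses gives equality. The composition of commuting equivalence relations is an equivalence relation, so $\theta_{ij}=\theta_i\circ\theta_j$.

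\emph{(2) Each arc gives an inclusion.} Let $i<j$ and $l\notin\{i,j\}$. Suppose first that $\sigma_{ij}(l)\neq2$. If $h\mathrel{\theta_j}h'$, then $(h,h,h')$ is an $(i,j)$-triple. Its mix $g\in H$ has $g_l=h_l$ and $g_i=h'_i$, so $h\mathrel{\theta_{il}}h'$. Hence $\theta_j\subseteq\theta_{il}$, and therefore $\theta_{ij}\subseteq\theta_{il}$.

Suppose instead that $\sigma_{ij}(l)=2$. If $h\mathrel{\theta_i}h'$, the mix $g$ of $(h,h',h)$ has $g_l=h_l$ and $g_j=h'_j$. Hence $\theta_i\subseteq\theta_{jl}$, and therefore $\theta_{ij}\subseteq\theta_{jl}$.

\emph{(3) The chosen pair determines the components.} From now on let $i<j$ be the pair chosen by the algorithm. For each $l\notin\{i,j\}$ there is an arc from $\{i,j\}$ to a pair containing $l$. By the choice of $\{i,j\}$, a directed path leads from that pair back to $\{i,j\}$. By~(2), $\theta_l\subseteq\theta_{ij}$. So the components of $H$ are exactly the classes of $\theta_{ij}$.

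\emph{(4) Each component is a product.} Let $g,h$ lie in a component $B$. By (1) and (3) there is $h^0\in H$ with $g\mathrel{\theta_i}h^0\mathrel{\theta_j}h$. The $\sigma_{ij}$-mix $t\in H$ of $(h^0,g,h)$ agrees with $g$ on $L_1$ and has $t_i=h_i$. Consequently $(h,t,h)$ is also an $(i,j)$-triple. Its mix is a member of $H$ that agrees with $g$ on $L_1$ and with $h$ on $L_2$. This member is adjacent to $h$, so it lies in $B$. Therefore $B=\pi_{L_1}(B)\times\pi_{L_2}(B)$.

\emph{(5) The hypothesis passes to the factors.} The component $B$ obeys all the selectors, since the mix of a triple from $B$ is adjacent to a member of that triple. For $i'<j'$ in $L_r$, any $(i',j')$-triple of $\pi_{L_r}(B)$ lifts to an $(i',j')$-triple of $B$. Projecting its mix shows that $\pi_{L_r}(B)$ obeys the restriction of $\sigma_{i'j'}$. By induction, $\pi_{L_r}(B)$ follows $\tau_r$.
\end{proof}

\subsection{Hardness from a Single Zigzag}

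The $m$-th power of relation~(\ref{eq:nand}) is disjointness of subsets of an $m$-element set. The $m$-th power of a fixed database has size $2^{O(m)}$, so we must represent a graph by disjointness with $m$ logarithmic in its size. We do this with a superimposed code in the manner of Kautz and Singleton~\cite{KS}.

\begin{lemma}\label{lem:code}
Let $G$ be a bipartite graph with $n\ge2$ vertices, sides $V_1,V_2$ and maximum degree at most three, and let $\ell=\lceil\log n\rceil$. In polynomial time we can find subsets $X_a$ $(a\in V_1)$ and $Y_b$ $(b\in V_2)$ of a set of size $65\ell$ such that the $X_a$ are distinct, the $Y_b$ are distinct, and
\[
X_a\cap Y_b=\emptyset\iff ab\in E(G).
\]
\end{lemma}

\begin{proof}
There are $2^{6\ell}$ words in $[64]^\ell$. At most $2^\ell\cdot64^{2\ell/3}=2^{5\ell}$ of them agree with a given word in $\ell/3$ or more positions. A greedy scan therefore finds $2^\ell\geq n$ words, any two of which agree in fewer than $\ell/3$ positions. The scan takes time polynomial in $n$. Give each $b\in V_2$ its own word $c_b$, and let
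\[
Y_b=\{(r,c_b(r)):r\in[\ell]\},\qquad X'_a=([\ell]\times[64])\setminus\bigcup_{b':\,ab'\in E(G)}Y_{b'} .
\]
If $ab$ is an edge, then $X'_a\cap Y_b=\emptyset$. If it is not, the at most three sets removed cover fewer than $\ell$ elements of $Y_b$, so $X'_a\cap Y_b\ne\emptyset$. Finally take $\ell$ new elements, and obtain $X_a$ by adding to $X'_a$ a different subset of them for each $a$.
\end{proof}

\begin{lemma}\label{lem:hard}
If $\C$ is closed under squares and $H(J)$ has a zigzag for some $J\in\C$, then $\pqe(Q,\C)$ is \#P-hard.
\end{lemma}

\begin{proof}
Fix $J$ and the zigzag, with $i,j$ and $U_l$ as in~(\ref{eq:nand}). Given an instance $G$ of \#IS with $n$ vertices, apply Lemma~\ref{lem:code}. Let $m$ be the least power of two with $m\ge65\ell$, and regard the sets $X_a,Y_b$ as subsets of $[m]$. The database $J^m$ belongs to $\C$. It has at most $|J|^m=n^{O(1)}$ tuples and can be built in polynomial time.

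Using the labels $0$ and $1$, identify the tuples in $U_i^m$, and those in $U_j^m$, with subsets of $[m]$. By~(\ref{eq:product}) and~(\ref{eq:nand}),
\[
\pi_{ij}\Big(H(J^m)\cap\prod_lU_l^m\Big)=\{(X,Y):X\cap Y=\emptyset\}.
\]
Keep as variables the tuples $X_a\in U_i^m$ and $Y_b\in U_j^m$. For $l\ne i,j$ set the tuples of $U_l^m$ to $1$, and set every other variable to $0$. The resulting restriction of $Q(J^m)$ is $f_G$. Lemma~\ref{lem:weights} now computes $\is(G)$ using oracle calls on $J^m$ only.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) The query is fixed, so the DNF~(\ref{eq:dnf}) can be computed in polynomial time. It is irredundant, because its terms are distinct sets of exactly $k$ variables. The algorithm of~\cite{GMR} converts the irredundant DNF of a read-once function to read-once form in polynomial time. The probability is then computed bottom-up.

(2) Let $I\in\C$ be such that $Q(I)$ is not read-once. In particular $H(I)\ne\emptyset$. The powers of $I$ form a class closed under products, so by Theorem~\ref{thm:structure} some $H(I^r)$ has a zigzag. Pairing its three members with one fixed member of $H(I)$ gives a zigzag of $H(I^{r+1})$. We may therefore take $r$ to be a power of two. Then $I^r\in\C$, and Lemma~\ref{lem:hard} applies.
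\end{proof}

\subsection{Deciding the Criterion for Dependencies}

That $H(I)$ obeys an $(i,j)$-selector $\sigma$ is itself a dependency. Let $\beta^0,\ldots,\beta^3$ be copies of the body of $Q$ on disjoint variables, and let $\tup{x}^r_l$ be the arguments of $R_l$ in $\beta^r$. The dependency is
\[
\delta_{i,j,\sigma}:\qquad
\beta^0\wedge\beta^1\wedge\beta^2\wedge\tup{x}^0_i=\tup{x}^1_i\wedge\tup{x}^0_j=\tup{x}^2_j
\ \rightarrow\
\exists\Big(\beta^3\wedge\bigwedge_{l\in[k]}\tup{x}^3_l=\tup{x}^{\sigma(l)}_l\Big),
\]
where $\exists$ binds the variables of $\beta^3$.

\begin{corollary}\label{cor:dependencies}
Let $Q$ be a boolean conjunctive query without self-joins and $\Sigma$ any set of dependencies. If for all $i<j$ there is a selector $\sigma$ such that $\Sigma$ implies $\delta_{i,j,\sigma}$ on finite databases, then $\pqe(Q,\Sigma)$ is in FP. Otherwise it is \#P-hard. The criterion is decidable when $\Sigma$ is a finite set of equality-generating and weakly acyclic tuple-generating dependencies.
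\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with condition (c) of Theorem~\ref{thm:structure}. In the weakly acyclic case the chase terminates~\cite{FKMP}. Each of the finitely many implications is then decided by chasing its premise.
\end{proof}

\paragraph{Examples.} Let $Q():-R(x,y),S(y,z),T(z,x)$, with all tables probabilistic. The requirement that each $R$-tuple lie in at most one triangle is an equality-generating dependency. It leaves $Q$ hard. Indeed, take $R=\{(1,3),(1,4),(2,3)\}$, $S=\{(3,0),(4,0)\}$ and $T=\{(0,1),(0,2)\}$; setting the $R$-tuples to $1$ gives an expression of the form~(\ref{eq:p4}). If we impose the same requirement on $S$-tuples as well, then grouping the triangles by their $T$-tuple gives a read-once form.

The running example of~\cite{RPT} has the query $R(x),S(x,y),T(y)$ and the read-once expression $w_1v_1u_1+w_2v_2u_1+w_3v_3u_2+w_3v_4u_3$. Call its four witnesses $a,b,c,d$. In the square of that database, $(a\otimes c,\ a\otimes d,\ b\otimes c)$ is a zigzag for the coordinates $R$ and $T$. The only witness with the required $R$- and $T$-tuples is $b\otimes d$, and its $S$-tuple occurs in none of the three. So every set of dependencies satisfied by that database leaves the query \#P-hard. Testing individual databases for the read-once property thus finds easy inputs that dependencies cannot explain.

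\section{Unions of Queries under Primary Keys}\label{sec:keys}

We use seven tables, all probabilistic, and the query
\[
Q_0():-R(\tup{x}),\ T(\tup{y}),\ S_1(\tup{z}),\ S_2(\tup{z}),\ S_3(\tup{z}),\ M_1(u,a,v),\ M_2(u,a,v).
\]
Here $\tup{x}$ and $\tup{y}$ have five variables each, and $\tup{z}=(\tup{x},o,\tup{y},o',s,u,a,v)$. The set $\Sigma_0$ consists of the following keys; $R$ and $T$ have the trivial key of all their attributes.
\[
\begin{array}{c|ccccc}
\text{table}&S_1&S_2&S_3&M_1&M_2\\\hline
\text{key}&(\tup{x},o)&(\tup{y},o')&s&u&v
\end{array}
\]
A \textbf{check} $\varphi(\tup{z})$ is a formula built with $\wedge$ and $\vee$ from equalities among constants and variables of $\tup{z}$. Let $Q_\varphi$ be $Q_0$ with the added condition $\varphi$. Putting $\varphi$ in DNF and substituting the equalities shows that $Q_\varphi$ is a union of conjunctive queries, each without self-joins.

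\begin{theorem}\label{thm:keys}
\begin{enumerate}
\item If FP $\neq$ \#P, there is a check $\varphi$ such that $\pqe(Q_\varphi,\Sigma_0)$ is neither in FP nor \#P-hard.
\item From a deterministic Turing machine one can compute a check $\varphi$ such that $\pqe(Q_\varphi,\Sigma_0)$ is \#P-hard if the machine halts on the empty input, and is in FP otherwise. So if FP $\neq$ \#P, tractability is undecidable.
\item Both statements also hold for the fixed query $Q_0$ on the databases that satisfy $\Sigma_0$ and $\forall\tup{z}\,(S_1(\tup{z})\rightarrow\varphi(\tup{z}))$.
\end{enumerate}
\end{theorem}

In the construction, the event expression consists of long chains that meet at junctions. A chain can join two junctions only by verifying a computation stored in $M_1,M_2$, and by using up one of $m$ key values, where $m$ is the input of that computation. So a hard instance with $m$ edges must come with a computation whose existence and length we control.

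Fix a deterministic one-tape Turing machine $N$, and let $A$ be the set of $m\geq1$ such that $N$ halts on $1^m$. For $m\in A$ let
\[
w_m=1^m\,\#\,C_0\,\#\,C_1\,\#\cdots\#\,C_t\,\$ ,
\]
where $C_0,\ldots,C_t$ are the successive configurations of $N$ on $1^m$. The letter $\$$ occurs only at the end.

\begin{lemma}\label{lem:machine}
From $N$ one can compute a check $\varphi$ with the following properties.
\begin{enumerate}
\item[(i)] Given $w_m$ and an instance $G$ of \#IS with at most $m$ edges, $\is(G)$ can be computed in time polynomial in $|w_m|$ with an oracle for $\pqe(Q_\varphi,\Sigma_0)$.
\item[(ii)] $\pqe(Q_\varphi,\Sigma_0)$ has an algorithm that takes time $4^{m(I)}n^{O(1)}$ on an input of length $n$ with database $I$, where $m(I)\in A\cup\{0\}$ and $m(I)\le n$.
\end{enumerate}
\end{lemma}

\subsection{Constructing the Query}

We use a nondeterministic finite automaton $\A$ with two one-way heads. A transition $(p,r,b,p')$ lets head $r\in\{1,2\}$ read the letter $b$ and advance, while the state changes from $p$ to $p'$. An accepting run starts in state $q_0$ with both heads at the beginning of the word, and ends in state $q_f$. Some transitions are \emph{marked}. From $N$ we can construct $\A$ so that:
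\begin{enumerate}
\item[(A1)] If $\A$ has an accepting run on a finite or infinite word, then the word begins with some $w_m$, and the run reads one of the first $m$ letters by a marked transition.
\item[(A2)] For $m\in A$ and $r\in[m]$, some accepting run on $w_m$ uses exactly one marked transition, and that transition reads the $r$-th letter.
\end{enumerate}
This is the classical recognition of computation histories with two heads (cf.~\cite{Rosenberg}). Head~1 runs one block ahead of head~2 and checks the format. The heads compare consecutive blocks, which must be equal outside a window of bounded size. The automaton accepts when a halting configuration has been verified and is followed by $\$$. In addition, we require head~1 to use exactly one marked transition while it crosses the initial block $1^m$.

A \emph{vertex} is a tuple $\xi=(d,q,c,e_1,e_2)$ of $R$ or $T$. Its fields are a name, a state, a \emph{cursor}, and the positions of the two heads. We use distinct constants for the states and letters of $\A$, and further constants $0$, $\star$, $\mathsf{in}$ and $\mathsf{out}$. For $\xi'=(d',q',c',e_1',e_2')$, the formula $\mathit{move}(\xi,\xi')$ says that
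\begin{equation}\label{eq:cursor}
c\in\{u,v\}\quad\text{and}\quad c'\in\{u,v\},
\end{equation}
and that one of the following holds.
\begin{itemize}
\item \emph{Start:} $q=\star$, $q'=q_0$ and $e'_1=e'_2=0$.
\item \emph{Walk:} $q=q'=p$ for some state $p$ of $\A$, $e'_1=e_1$ and $e'_2=e_2$.
\item \emph{Read:} for some transition $(p,r,b,p')$ we have $q=p$, $q'=p'$, $a=b$, $e_r=u$, $e'_r=v$ and $e'_{3-r}=e_{3-r}$. If the transition is marked, also $s=u$.
\item \emph{Stop:} $q=q_f$ and $q'=\star$.
\end{itemize}
Writing $q_{\tup{x}}$ and $q_{\tup{y}}$ for the state fields of $\tup{x}$ and $\tup{y}$, the check is
\begin{align*}
\varphi={}&\big[\mathit{move}(\tup{x},\tup{y})\wedge(q_{\tup{x}}=\star\vee o=\mathsf{out})\wedge(q_{\tup{y}}=\star\vee o'=\mathsf{in})\big]\\
{}\vee{}&\big[\mathit{move}(\tup{y},\tup{x})\wedge(q_{\tup{y}}=\star\vee o'=\mathsf{out})\wedge(q_{\tup{x}}=\star\vee o=\mathsf{in})\big].
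\end{align*}

Let $I$ satisfy $\Sigma_0$. A \emph{cell} is a triple $(u,a,v)$ that belongs to both $M_1$ and $M_2$. We view it as an arc from node $u$ to node $v$ labeled $a$. By the keys of $M_1$ and $M_2$, the cells form disjoint directed paths and cycles. A \emph{step} is a tuple $\tup{z}$ that belongs to $S_1$, $S_2$ and $S_3$ and satisfies $\varphi$, and for which $\tup{x}\in R$, $\tup{y}\in T$ and $(u,a,v)$ is a cell. A cell or a step is \emph{present} in a possible world if all its copies are. The presence events of vertices, steps and cells are jointly independent, and
\begin{equation}\label{eq:steps}
Q_\varphi(I)=\sum_{\text{steps }\tup{z}}R(\tup{x})\cdot T(\tup{y})\cdot[\tup{z}\text{ present}]\cdot[(u,a,v)\text{ present}].
\end{equation}

Let $\Gamma$ be the bipartite multigraph in which each step is an edge between $R(\tup{x})$ and $T(\tup{y})$. Orient the edge from $R(\tup{x})$ to $T(\tup{y})$ if the first disjunct of $\varphi$ holds, and the other way otherwise. A vertex with state $\star$ is a \emph{junction}. By the keys of $S_1$ and $S_2$, every other vertex has at most one incoming and at most one outgoing edge.

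\subsection{Encoding a Graph}

\begin{proof}[Proof of Lemma~\ref{lem:machine}(i)]
Store $w_m$ as a path of cells that starts at node $0$. For each vertex of $G$ create a junction with a fresh name and with cursor and heads at $0$. Put the junctions of one side of $G$ in $R$ and those of the other side in $T$.

For the $r$-th edge of $G$, create a directed path in $\Gamma$ from its junction in $R$ to its junction in $T$. The inner vertices have fresh names and lie alternately in $T$ and $R$. The path begins with a start step on the first cell. It then carries out the run given by (A2) for $r$. Before each read, walk steps move the cursor one cell at a time to the head that is about to read. After the run the cursor walks back to $0$, and a stop step on the first cell ends the path. By adding walk steps that leave the cursor at $0$, we make the number of steps odd and at least five. The path has $O(|w_m|^2)$ steps.

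At inner vertices, $o$ and $o'$ take the values required by $\varphi$. At junctions they take fresh values. The attribute $s$ is fresh except in the one marked read, where it is the initial node of the $r$-th cell. These nodes differ for different edges of $G$, so all keys hold.

Set all tuples of $S_1,S_2,S_3,M_1,M_2$ to $1$. By~(\ref{eq:steps}) what remains is $f_{G'}$, for a subdivision $G'$ of $G$ with at least four inner vertices on each edge. Apply Lemmas~\ref{lem:subdivide} and~\ref{lem:weights}.
\end{proof}

\subsection{Computing the Probability}

The upper bound must hold for every database that satisfies the keys. The difficulty is that cells are probabilistic and are shared by arbitrarily many chains, so the chains are not independent. Condition~(\ref{eq:cursor}) resolves this: an absent cell cuts every chain that crosses it.

\begin{proof}[Proof of Lemma~\ref{lem:machine}(ii)]
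Consider the finite or infinite word spelled by following cells from node $0$. If it begins with some $w_m$, put $m(I)=m$, and otherwise put $m(I)=0$. Since $\$$ occurs only at the end of $w_m$, such a prefix is unique and occupies distinct cells. So $m(I)\le n$, and $m(I)$ can be computed in polynomial time. Call a step \emph{special} if its attribute $s$ is the initial node of one of the first $m(I)$ cells of this word. By the key of $S_3$, there are at most $m(I)$ special steps.

\emph{(1) Without the special steps, every component of $\Gamma$ is a tree or a cycle.} Consider an undirected path or cycle that leads from a junction to a junction, possibly the same one, and has no junction in between. Each inner vertex has one incoming and one outgoing edge, so the path is consistently directed. Its first step is a start, its last is a stop, and the others are walks and reads. Both heads begin at $0$ and move only in reads, each time along the unique cell that leaves their position. The reads therefore form an accepting run of $\A$ on the word spelled from $0$. By (A1), one of them is special.

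So after the special steps are deleted, no cycle passes through a junction. Vertices other than junctions have degree at most two, and hence any remaining cycle is a whole component.

\emph{(2) Subgraphs of $\Gamma$.} For a set $F$ of steps, let $z(F)$ be the probability that no step of $F$ is present together with both its end vertices. Cells play no part in this definition. To compute $z(F)$, condition on the at most $2m(I)$ end vertices of special steps. Each special step in $F$ then contributes an independent factor. By~(1), the other steps form trees and cycles, where the usual dynamic program applies; on a cycle we first condition on one more vertex. So $z(F)$ is computed in time $4^{m(I)}n^{O(1)}$.

\emph{(3) Summing over the cells.} Condition on the set of present cells, and call its connected components \emph{segments}. For a segment $W$, let $F_W$ be the set of steps whose cell is in $W$. By~(\ref{eq:cursor}), every end vertex of a step in $F_W$ has its cursor at a node of $W$. Different segments have no node in common, so the sets $F_W$ share no steps and no vertices. By~(\ref{eq:steps}), the conditional probability that the query is false is
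\[
\prod_W z(F_W).
\]
The expectation of this product factors over the paths and cycles of cells.

Take a path of cells $1,\ldots,r$, present with probabilities $p_1,\ldots,p_r$, and put $p_{r+1}=0$. Let $z_{ij}$ be $z(F_W)$ for the segment $W$ of cells strictly between $i$ and $j$, and let $z_{ij}=1$ if $j=i+1$. Define
\[
E_0=1,\qquad E_j=(1-p_j)\sum_{0\le i<j}E_i\;p_{i+1}\cdots p_{j-1}\;z_{ij}\qquad(1\le j\le r+1).
\]
Here $E_j$ is the total contribution of the cells up to $j$ when cell $j$ is absent, and $i$ is the previous absent cell, or $0$ if there is none. The factor for the path is $E_{r+1}$.

On a cycle, either all cells are present, or we condition on the first absent cell in a fixed enumeration. The latter case leaves a path in which some cells have probability $1$. Altogether we need polynomially many values $z(F)$ and arithmetic operations, on numbers of polynomial length.
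\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:keys}]
Part~1 follows from Lemma~\ref{lem:machine} by choosing a set $A$ that alternates between very long intervals and very long gaps. This is Ladner's method~\cite{Ladner,Schoening}, and the details are in Appendix~\ref{app:keys}.

For part~2, let $N$ erase its input and then run the given machine. If that machine halts, then $A$ contains every $m\ge1$ and $w_m$ is computable in time polynomial in $m$, so (i) gives \#P-hardness. Otherwise $A=\emptyset$, and (ii) gives a polynomial-time algorithm.

For part~3, note that $Q_0(I)=Q_\varphi(I)$ when all tuples of $S_1$ satisfy $\varphi$. Deleting the tuples of $S_1$ that violate $\varphi$ preserves the keys and does not change $Q_\varphi(I)$. So the two problems reduce to each other in polynomial time.
\end{proof}

\section{Queries with Self-Joins}\label{sec:selfjoin}

Equation~(\ref{eq:product}) remains true for a conjunctive query with self-joins. Nevertheless the dichotomy fails, assuming the Exponential Time Hypothesis (ETH)~\cite{IP}. We only use its consequence that 3-SAT has no algorithm running in time $2^{n^{o(1)}}$.

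\begin{theorem}\label{thm:selfjoin}
Assume ETH. There is a finite set $\Sigma_1$ of dependencies such that, for
\[
Q_1():-R(x,y),\ R(x',y),\ R(x,y'),\ S(x,y,x',y')
\]
with $R$ and $S$ probabilistic, $\pqe(Q_1,\Sigma_1)$ is neither in FP nor \#P-hard.
\end{theorem}

\begin{proof}
Add tables $\mathit{Elem}$, $\mathit{And}$, $\mathit{Not}$ and $\mathit{Next}$ to the schema. The dependencies say the following.
\begin{itemize}
\item All values belong to $\mathit{Elem}$, and $\mathit{And}$, $\mathit{Not}$, $\mathit{Next}$ are graphs of total operations on it.
\item $\mathit{And}$ and $\mathit{Not}$ satisfy a finite set of identities that defines boolean algebras.
\item The unary operation $\alpha$ given by $\mathit{Next}$ is injective and preserves $\mathit{And}$ and $\mathit{Not}$.
\item $S(x,y,x',y')\rightarrow \mathit{Next}(x,x')\wedge\mathit{Next}(y,y')$.
\end{itemize}

\emph{(1) The problem is not \#P-hard.} In a nonempty database with $n$ tuples, $\mathit{Elem}$ is a boolean algebra with $d\le\log n$ atoms, and $\alpha$ is induced by a permutation of the atoms. By Landau's theorem~\cite{Landau}, a permutation of $d$ points has order at most $e^{(1+o(1))\sqrt{d\ln d}}$. So every orbit of $\alpha$ has size $n^{o(1)}$.

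The first two attributes of all tuples in one match of $Q_1$ lie in a single product of two orbits. Hence $Q_1(I)$ is a sum of expressions on disjoint sets of $n^{o(1)}$ variables. Exhaustive summation solves the problem in time $2^{n^{o(1)}}$ times a polynomial in the input length. If it were \#P-hard, 3-SAT could be solved in time $2^{n^{o(1)}}$.

\emph{(2) The problem is not in FP.} Let $G$ be an instance of \#IS. Subdivide each edge three times and compute an orthogonal drawing in a square grid of polynomial size~\cite{TT}. The square grid is obtained from the hexagonal lattice by contracting one parallel class of edges. Our drawing has maximum degree three, so it lifts to a subdivision $G'$ of $G$ that is a subgraph of the hexagonal lattice. Each edge of $G$ has at least three inner vertices in $G'$.

Every triangle $\Delta_{ij}=\{(i,j),(i+1,j),(i,j+1)\}$ in $\mathbb{Z}^2$ contains exactly one point whose coordinates are congruent modulo~$3$. Joining the other two points of each triangle gives the hexagonal lattice, with one edge per triangle. Place $G'$ in this lattice so that its triangles lie in $[0,\ell)^2$, with $\ell$ polynomial in the size of $G$.

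Let $r=\lceil\log\ell\rceil$, and let $d=O(r^3)$ be the sum of the first $r$ primes. Take the algebra of all subsets of a $d$-element set. Let $\alpha$ be induced by a permutation whose cycle lengths are these primes, and let $b$ contain one point from each cycle. The orbit of $b$ has size equal to the product of the primes, which is at least $\ell$. Put $(\alpha^ib,\alpha^jb)$ in $R$ for $0\le i,j<\ell$. Put $(\alpha^ib,\alpha^jb,\alpha^{i+1}b,\alpha^{j+1}b)$ in $S$ whenever the edge of $\Delta_{ij}$ belongs to $G'$. This database satisfies $\Sigma_1$ and is built in time $2^{O(\log^3\ell)}$.

Set to $1$ all tuples of $S$ and the tuples of $R$ with $i\equiv j\pmod 3$. Set to $0$ the other tuples of $R$ outside $G'$. The restriction is $f_{G'}$. By Lemmas~\ref{lem:subdivide} and~\ref{lem:weights}, a polynomial-time algorithm for $\pqe(Q_1,\Sigma_1)$ would solve \#IS, and hence 3-SAT, in quasi-polynomial time.
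\end{proof}

\section{Related Work}\label{sec:related}

The closest predecessors of Theorem~\ref{thm:main} are the dichotomy for queries without self-joins~\cite{DS04}, the observation that its tractable queries have read-once expressions~\cite{OH}, and the versions with functional dependencies and deterministic tables~\cite{DS04,OHK,GS,RKL}. Gatterbauer and Suciu~\cite{GS} state a criterion that covers both kinds of schema knowledge. All these classes of databases are closed under products. For unions on unrestricted databases, read-once expressions account for only some of the tractable queries~\cite{JS}, but there is still a dichotomy~\cite{DS12}. We know of no earlier result showing that keys destroy it. Recently Mengel and Vinall-Smeeth~\cite{MV} proved unconditional d-DNNF lower bounds for the hard queries without self-joins, again on unrestricted databases.

The papers~\cite{RPT,SDG} decide the read-once property for a given database. Our decomposition trees use the row and table decompositions of~\cite{RPT}. Lemma~\ref{lem:tree} adds a condition on three witnesses under which these operations never get stuck.

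Amarilli, Bourhis and Senellart~\cite{ABS} and Amarilli and Monet~\cite{AM} prove hardness of particular queries on all suitably constructible graph families of unbounded treewidth. Lemma~\ref{lem:subdivide} plays the role of the path emulation in~\cite{AM}, and is simpler because Lemma~\ref{lem:weights} allows negative weights. Rules have also been treated as part of the query and applied within each possible world (see~\cite{AC}), which is a different problem from ours. For ordinary databases, Carmeli, Lutz and Przyby{\l}ko~\cite{CLP} study how tuple-generating dependencies on the input affect linear-time evaluation.

The proof of Theorem~\ref{thm:structure} borrows from universal algebra. Using a product of counterexamples to obtain one uniform rule is a Mal'tsev-style argument. Commuting equivalence relations and the obstruction~(\ref{eq:nand}) are central to counting constraint satisfaction problems~\cite{BD,DR}. There one counts homomorphisms to a fixed structure, whereas here the query is fixed and one sums over subsets of the data. The layout in Section~\ref{sec:keys}, with many paths running along one row of shared vertices, was suggested by the graphs of Pohoata~\cite{Pohoata}, later rediscovered by Davies.

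\section{Conclusions and Future Work}\label{sec:conclusions}

For conjunctive queries without self-joins, on any class of databases closed under squares, the event expression is always read-once or query answering is \#P-hard. This gives a dichotomy of the kind hoped for in~\cite{RPT}, for all classes defined by dependencies. If FP $\ne$ \#P, it cannot be extended to classes defined with disjunctive checks, or to unions under primary keys. Under ETH it cannot be extended to self-joins.

Several questions remain open. Theorem~\ref{thm:keys} uses constants, and Theorem~\ref{thm:selfjoin} uses tuple-generating dependencies. We do not know whether constant-free unions, or single conjunctive queries with self-joins, have a dichotomy under keys alone. Both constructions use unboundedly long chains of functional relationships, so unions may still have a dichotomy on typed schemas that rule out such chains. Finally, our reductions choose the tuple probabilities freely. If all probabilities must be equal, tuple-generating dependencies can force symmetries in the data, and the classification may be different.

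\appendix

\section{Proofs from Section~2}\label{app:prelims}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Setting a variable to $0$ has the same effect on $Z$ as keeping it with weight $0$. So we may assume that $f$ is obtained only by setting variables to $1$. Give those tuples probability $1$, and let $V$ be the remaining variables. If all weights are positive, give $t\in V$ probability $\lambda_t/(1+\lambda_t)$. Then
\[
Z(f,\lambda)=\big(1-P(Q(I))\big)\prod_{t\in V}(1+\lambda_t).
\]
For general weights, $Z(f,\lambda+y\tup{1})$ is a polynomial in $y$ of degree at most $|V|$. Evaluate it at the first $|V|+1$ integers greater than $\max_t|\lambda_t|$, where all weights are positive, and interpolate its value at $y=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:subdivide}]
Let $K=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ and $D_a=\left(\begin{smallmatrix}1&0\\0&a\end{smallmatrix}\right)$, with rows and columns indexed by $0,1$. Consider a path with inner weights $a_1,\ldots,a_r$. Fix whether each of its ends is in the independent set, and sum over the inner vertices. The result is the corresponding entry of $KD_{a_1}K\cdots D_{a_r}K$. The weight sequences
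\[
(-1,-1,-1),\qquad(1,1,-2,1),\qquad(1,1,-4,1,1)
\]
give, respectively,
\[
\begin{pmatrix}-1&-1\\-1&0\end{pmatrix},\qquad
\begin{pmatrix}2&-1\\2&0\end{pmatrix},\qquad
\begin{pmatrix}-7&-2\\-2&0\end{pmatrix}.
\]
Since $(KD_{-1})^3$ is minus the identity, prefixing three weights $-1$ only changes the sign. So for every $r\ge3$ we obtain a matrix whose only zero entry is the lower right one. Such a matrix equals $\gamma D_aKD_b$ for nonzero rationals $\gamma,a,b$.

Choose these inner weights on every path. Give each vertex of $G$ the reciprocal of the product of the factors $a$ or $b$ that its paths contribute at that vertex. Each path then acts as $\gamma$ times the matrix $K$ of a single edge. The lemma follows, with $c$ the product of the numbers $\gamma$.
\end{proof}

\section{Proofs from Section~4}\label{app:keys}

\begin{proof}[Proof of Theorem~\ref{thm:keys}, part 1]
Regard \#IS as a function on all strings, with value $0$ on malformed inputs. An input of length $n$ has at most $n$ edges. Let $B_1,B_2,\ldots$ be an effective enumeration of the clocked polynomial-time algorithms. Since FP $\neq$ \#P, each $B_e$ differs from \#IS on infinitely many inputs. Let $g(a)$ be the least $b\geq2^a$ such that each of $B_1,\ldots,B_a$ errs on some input whose length is in $[2^a,b]$. This function is total and computable.

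Fix a machine that, on input $1^a$, computes $g(a)$ and then runs for at least $2^{g(a)}$ further steps before halting. Put $a_0=1$, and let $a_{j+1}$ be its running time on $1^{a_j}$. Then
\[
a_j<2^{a_j}\le g(a_j)<2^{g(a_j)}\le a_{j+1}.
\]
Let $A=\bigcup_{j\text{ even}}[a_j,a_{j+1})$. We can decide whether $m\in A$ in time polynomial in $m$, by computing $a_1,a_2,\ldots$ until one of these computations exceeds $m$ steps. Let $N$ make this test on $1^m$, halt if $m\in A$, and loop otherwise. For $m\in A$, the word $w_m$ is then computable in time polynomial in $m$. Let $\varphi$ be the check given by Lemma~\ref{lem:machine}.

Suppose that $\pqe(Q_\varphi,\Sigma_0)$ is in FP. By Lemma~\ref{lem:machine}(i), some $B_e$ is correct on all inputs whose length is in $A$. Take an even $j$ with $a_j\ge e$. Then $[2^{a_j},g(a_j)]\subseteq A$, which contradicts the definition of $g$.

Suppose that the problem is \#P-hard, so that \#IS reduces to it in time $n^c$ for some $c$ and all large $n$. Run the reduction, and answer its oracle calls with the algorithm of Lemma~\ref{lem:machine}(ii). Cut off each call after a polynomial number of steps, large enough to suffice whenever $m(I)\le\log n$. The result is a polynomial-time algorithm $B_e$.

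Take a sufficiently large odd $j$, with $a_j\geq e$, and an input of length $n\in[2^{a_j},g(a_j)]$. Every database in an oracle call has
\[
m(I)\le n^c<2^n\le a_{j+1}.
\]
Moreover $m(I)\in A\cup\{0\}$, and $A$ is disjoint from $[a_j,a_{j+1})$. Hence $m(I)<a_j\le\log n$, and no call is cut off. So $B_e$ is correct on all inputs with length in $[2^{a_j},g(a_j)]$, again contradicting the definition of $g$.
\end{proof}

\end{document}
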